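# A smoothness threshold at $2d-1$ for polynomial-time functional feature regression

Claude

*Autonomous unpublished manuscript*

*with Gaussian scores, three monotone components and a planted clique assumption*

**Abstract:** Generalized functional feature regression relates a response to $d$ features of a curve through an unknown link and $d$ unknown component functions. If these functions have smoothness $r$, the best squared error has the univariate exponent $2r/(2r+1)$, which is attained by global nonconvex optimization. We ask when this exponent can be reached in polynomial time. We take $d\ge3$, $r\ge2$, observed Gaussian scores of which boundedly many are active, and three components with slopes bounded away from zero. The link has no shape restriction. We construct polynomial-time estimators whose exponents approach $2r/(2r+d_*)$, where $d_*=\max\{1,\frac12+\frac{2d-1}{2r}\}$. Under the partite hypergraphic planted clique conjecture, the univariate exponent can be approached if and only if $r\ge 2d-1$. Under the same conjecture, our exponent is optimal whenever $r\ge2+1/(d-1)$ and $d_*\le2r$. An unconditional lower bound for low-degree tests holds without the last restriction.

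*Key words and phrases:* Computational lower bound, Generalized additive multiple index model, List decoding, Minimax rate, Unknown link function.

## 1. Introduction

A functional covariate is usually reduced to a few features before it enters a regression. Let $\mathbf u\in\mathbb R^{K_n}$ contain the standardized principal component scores of a curve. Zhong et al. (preprint) proposed the generalized functional feature regression (GFFR) model

$$
m(\mathbf u)=E(Y\mid\mathbf u)=g\Big\{\sum_{j=1}^d\psi_j(\mathbf h_j'\mathbf u)\Big\},\tag{1.1}
$$

where $g$, the $\psi_j$ and the column-sparse matrix $\mathbf H=(\mathbf h_1,\dots,\mathbf h_d)'$ are unknown. Its appeal is that every unknown function is univariate. For densely observed curves, they derived the univariate rate for the maximizer of a penalized quasi-likelihood, and they gave a convergent iterative algorithm.

Related results fall into two groups. The first obtains dimension-free rates for global optimizers or exhaustive selection rules (Horowitz and Mammen, 2007; Baraud and Birgé, 2014; Schmidt-Hieber, 2020), without a polynomial bound on running time. The second studies particular procedures. It includes kernel and backfitting estimators (Horowitz, 2001; Lin et al., 2018), algorithms for monotone links (Kakade et al., 2011), and the suboptimality of Gaussian process regression (Giordano et al., 2022). Neither group determines when some feasible procedure achieves the univariate rate uniformly over smooth links.

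We answer this question for $d\ge3$, observed Gaussian scores, boundedly many active scores, and three components with slopes bounded away from zero. Put

$$
d_0=\frac12+\frac{2d-1}{2r},\qquad d_*=\max(1,d_0).\tag{1.2}
$$

For every $\eta>0$, we give a polynomial-time estimator with squared error $O(n^{-2r/(2r+d_*)+\eta})$. If $r>2d-1$, the minimax rate is attained up to logarithms. Conversely, under a planted clique conjecture of Brennan and Bresler (2020), $d_*$ cannot be replaced by a number below $\min(d_0,d/2,2r)$. This bound exceeds one whenever $r<2d-1$. Thus, conditionally, each additional feature costs two derivatives in computation, although it costs nothing in the minimax exponent.

The estimator runs a Gauss–Newton iteration on lists of local candidates, so it needs no globally accurate starting value. It rests on a local stability inequality that holds for every link. The use of small cells for composite functions is related to Juditsky et al. (2009). Keeping lists is the idea of list-decodable estimation (Charikar et al., 2017), and our distance estimate is of the kind used for clustering by Kong et al. (2020).

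The lower bound follows the reduction approach of Berthet and Rigollet (2013) and Ma and Wu (2015). Daniely et al. (2013) found a related gap for a discrete additive model with a threshold link. Our new step embeds a planted hypergraph clique in the slopes of smooth components, with no loss in the exponent and with a fixed Gaussian design.

Section 2 sets up the model and the local estimators. Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material below.

## 2. Model and Estimation

### 2.1 Model

We observe $n$ independent copies of $(\mathbf u,Y)$ from (1.1). The numbers $d\ge3$, $r\ge2$, $s_0\ge d$ and $M\ge2$ are fixed and known. We assume the following.

(C1) $\mathbf u\sim N(\mathbf 0,\mathbf I_{K_n})$ with $d\le K_n\le n^M$. The matrix $\mathbf H$ has orthonormal rows and at most $s_0$ nonzero columns.

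The norm $\|\cdot\|$ of a function is its $L^2$ norm under the standard Gaussian law. An estimator is *polynomial-time* if it can be computed and evaluated in $n^{O(1)}$ steps. Real arithmetic, elementary functions and random number generation have unit cost.

### 2.2 Estimation

Fix a trial matrix $\widetilde{\mathbf H}$ with orthonormal rows, and put $x=\widetilde{\mathbf H}\mathbf u$, whose law is $P=N(\mathbf 0,\mathbf I_d)$.

We use splines of degree $\lceil r\rceil$ with simple knots at $\epsilon\mathbb Z$. The B-splines sum to one, and the support of the $i$th begins at $i\epsilon$. Let $h=D\epsilon$ for an integer $D$. The $k$th *block* of a spline consists of its coefficients with $kD\le i<(k+1)D$. It is *located* at $[kh,(k+1)h]$ and has norm $|z|^2=D^{-1}\sum z_i^2$.

The *cells* are $Q_c=hc+[0,h)^d$, for $c\in\mathbb Z^d$ with $\|hc\|_\infty\le\log n$. Write $p_c=P(Q_c)$ and $Q_c(a)=hc+[-ah,ah]^d$.

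Let $a_1$ and $\kappa$ be constants. A *configuration* at $c$ specifies an integer $k_0$ with $|k_0h|\le\log^2n$, the link blocks with $|k-k_0|\le\kappa$, and the blocks of each component $j$ with $|k-c_j|\le\kappa$. Setting the other coefficients to zero gives splines $\tilde g,\tilde\psi_j$ and an index $\tilde S(x)=\sum_j\tilde\psi_j(x_j)$. A block that occurs in some configuration is a *working block*.

Let $\mathcal V$ be the space of spline tuples $v=(v_0,\dots,v_d)$ carried by the blocks of the configuration, such that every block of $v_1,\dots,v_d$ has mean zero. Its squared norm is the sum of the squared block norms. Define $\mathcal L:\mathcal V\to L^2(P)$ and $\mathbf l(x)\in\mathcal V$ by

$$
(\mathcal Lv)(x)=\langle v,\mathbf l(x)\rangle=\Big\{v_0(\tilde S)+\tilde g'(\tilde S)\sum_{j=1}^d v_j(x_j)\Big\}1_{Q_c(a_1)}(x).
$$

For a block $\beta$ of the configuration, let $\tilde\theta_\beta$ be its value and $\pi_\beta$ the map extracting it. The associated *proposal* for $\beta$ is the statistic

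$$
T(x,Y)=\tilde\theta_\beta+\{Y-\tilde g(\tilde S(x))\}\,\pi_\beta(\mathcal L^*\mathcal L+p_c/n)^{-1}\mathbf l(x).\tag{2.1}
$$

Its sample mean is a ridge Gauss–Newton update. Its *precision* is the known number $\|\mathcal E\|_{op}^{-2}$, where $\mathcal E=\pi_\beta(\mathcal L^*\mathcal L+p_c/n)^{-1}\mathcal L^*$.

**Remark 1.** Estimating a block separately in every cell costs about $D/n$ per cell. Deciding whether two proposals estimate the same vector costs only $\sqrt D/n$. The algorithm pays the smaller price in each cell and the larger price once per block.

## 3. Algorithm

### 3.1 An iteration on lists

We keep a list of candidates for each working block. Let $\mathbb G=n^{-1}\mathbb Z\cap[-n,n]$, and let $C_1$ be a constant. To *regularize* a link block, clip its entries to $[-C_1,C_1]$. To regularize a component block located at $[kh,(k+1)h]$, form all vectors obtainable in the following two steps.

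1. Choose a polynomial $\sum_{0\le i<r}\alpha_i(t-kh)^i$ with $\alpha_i\in\mathbb G$. Clip each entry to within $C_1h^r$ of the corresponding B-spline coefficient of this polynomial.
2. Add a constant so that the block mean equals a chosen element of $\mathbb G$.

Split the data into batches of size $n'\asymp n/\log^2n$.

**Algorithm 1.** Initialize each list with the regularizations of zero. Repeat the following update $t_0$ times, simultaneously for all working blocks and with fresh batches each time.

1. *Propose.* Form all proposals for the block from all configurations drawn from the current lists.
2. *Compare.* For each pair $T_1,T_2$, take the inner product of the means of $T_1-T_2$ over two batches. Estimate $|ET_1-ET_2|^2$ by the median of $\lceil\log^2n\rceil$ independent such products.
3. *Pool.* Run over $W\in\{2^i/n:0\le i\le2\log_2n\}$, over *pivot* proposals of precision at least $W$, and over $J\ge1$. In each cell that has proposals of precision at least $W$, keep the one with the least estimated distance to the pivot. If at least $J$ cells qualify, take the $J$ closest kept proposals and average their means over a fresh batch.
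4. *Regularize.* The new list consists of the regularizations of these averages and of zero.

After the last update, choose in each cell the configuration whose function $\tilde g(\tilde S)$ has the least squared error on that cell in a fresh batch. Set the estimate to zero outside the cells.

Run this procedure for every $\widetilde{\mathbf H}$ in a $1/n$-net of the matrices allowed by (C1). Choose $\hat m$ among the results by least squares on a final batch.

### 3.2 Selection of tuning parameters

For a small fixed $\gamma>0$, take

$$
\epsilon=n^{-1/(2r+d_*)},\qquad D=\lfloor\epsilon^{-1}(\epsilon n^{-\gamma})^{1/r}\rfloor,\qquad t_0=\lceil1/\gamma\rceil .
$$

Then $D\to\infty$ and $\lambda:=\epsilon/h^r\asymp n^\gamma$. The constants $C_1,a_1,\kappa$ depend only on $d,r,M$ and are fixed in the proofs.

**Remark 2.** The net and the initial lists have polynomial size. A configuration contains boundedly many blocks, so each update keeps the lists polynomial, and $t_0$ is constant. After division by $p_c$, the matrices in (2.1) have polynomial condition number. Their entries are $d$-dimensional integrals that quadrature computes to any accuracy $n^{-C}$. Hence the algorithm is polynomial-time, although the degree is very large.

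## 4. Theoretical properties

With $l=\lceil r\rceil-1$, let $\|f\|_{\mathcal H_r}$ be the sum of $\|f^{(i)}\|_\infty$ for $i\le l$ and the Hölder seminorm of order $r-l$ of $f^{(l)}$, all on $\mathbb R$. We use these conditions.

(A1) $\|g\|_{\mathcal H_r}\le M$, $|\psi_j(0)|\le M$ and $\|\psi_j'\|_{\mathcal H_{r-1}}\le M$ for all $j$.

(A2) $\inf_t|\psi_j'(t)|\ge1/M$ for at least three indices $j$.

(A3) $E(e^{|Y|/M}\mid\mathbf u)\le M$.

Condition (A2) restricts neither the link nor the other $d-3$ components. For suitable $M$, Condition (A3) covers normal, Bernoulli and Poisson responses with bounded means.

Let $\mathcal R(\hat m)$ be the supremum of $E\|\hat m-m\|^2$ over all laws satisfying (C1) and (A1)–(A3). We write $\lesssim$ for an inequality up to a constant times a power of $\log n$. Without a time limit, the minimax risk is $n^{-2r/(2r+1)}$ up to such a factor; see Section S3.

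We first describe one update. Take $\widetilde{\mathbf H}$ within $1/n$ of $\mathbf H$. Let $g^\circ,\psi_j^\circ$ be spline quasi-interpolants of $g,\psi_j$. Shift each block of $\psi_j^\circ$ by at most $1/n$ so that its mean lies in $n^{-1}\mathbb Z$, and put $S^\circ=\sum_j\psi_j^\circ(x_j)$.

A *selection* $(\tilde g,\tilde\psi_1,\dots,\tilde\psi_d)$ takes one element from each list, and agrees with $g^\circ,\psi_j^\circ$ on nonworking blocks. It is *admissible* if every component block has the correct mean and entrywise error at most $4C_1h^r$. Its error is

$$
\rho^2=\|(g^\circ-\tilde g)(S^\circ)\|^2+\sum_{j=1}^d\|(g^\circ)'(S^\circ)\,(\psi_j^\circ-\tilde\psi_j)(x_j)\|^2 .
$$

**Lemma 1.** *Under (C1) and (A1)–(A3), the successive lists contain admissible selections whose errors satisfy $\rho_0\le C$ and*

$$
E\rho_{t+1}^2\lesssim\lambda^{-2}E\rho_t^2+\epsilon^{2r}+\frac{h^{-d}\sqrt D}{n}+\frac{1}{n\epsilon}.\tag{4.1}
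$$

**Remark 3.** The four terms come from linearization, spline approximation, comparison and averaging. The second and fourth are the usual univariate terms. The third is of order $\epsilon^{-d_0}/n$ up to a small power of $n$, which explains (1.2).

### Main results

**Theorem 1.** *Let $d\ge3$ and $r\ge2$, and assume (C1) and (A1)–(A3). For every $\eta>0$, Algorithm 1 with sufficiently small $\gamma$ runs in polynomial time and satisfies*

$$
\mathcal R(\hat m)=O(n^{-2r/(2r+d_*)+\eta}).
$$

*If $r>2d-1$ and $\gamma$ is sufficiently small, then $\mathcal R(\hat m)\lesssim n^{-2r/(2r+1)}$.*

For the converse, consider $k$ known parts with $q$ vertices each. Under the null hypothesis, each set of $G$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly from each part, and all $G$-subsets of these $k$ vertices are made hyperedges.

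(A4) Fix any $G\ge3$ and $\gamma'>0$. Along any sequence with $k\to\infty$ and $k^{1+\gamma'}\le q\le k^{2}$, no randomized polynomial-time test has both error probabilities tending to zero.

This is implied by the $k$-partite hypergraphic planted clique conjecture of Brennan and Bresler (2020). It is an unproved complexity assumption.

**Theorem 2.** *Let $d\ge3$, $r\ge2$ and $\underline d=\min(d_0,d/2,2r)$. Under (A4), no polynomial-time estimator has $\mathcal R(\hat m)=O(n^{-2r/(2r+\underline d)-\eta})$ for any $\eta>0$. This remains true if $\mathbf H$ is known, the errors are $N(0,1)$, and every $\psi_j$ is within $o(1)$ of the identity in $\mathcal H_r$.*

Define $d_{\rm eff}$ by requiring that $2r/(2r+d_{\rm eff})$ be the supremum of the exponents $\alpha$ for which some polynomial-time estimator has $\mathcal R(\hat m)=O(n^{-\alpha})$.

**Corollary 1.** *Let $d\ge3$ and $r\ge2$, and assume (A4). For the class given by (C1) and (A1)–(A3):*

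*(i) $d_{\rm eff}=1$ if and only if $r\ge2d-1$.*

*(ii) $d_{\rm eff}=d_*$ if $r\ge2+1/(d-1)$ and $d\le2r^2-(r-1)/2$.*

The next result needs no conjecture and has no cap at $2r$.

**Theorem 3.** *Let $d\ge3$, $r\ge2$, $\underline d=\min(d_0,d/2)$ and $\eta>0$. There are $c>0$, a sequence of sample sizes, and priors on laws satisfying (C1) and (A1)–(A3) with $Y\in\{-1,1\}$, such that the following hold.*

*(i) Every regression function in the support has $\|m\|^2\ge n^{-2r/(2r+\underline d)-\eta}$.*

*(ii) Let $E_1$ refer to the mixture and $E_0$ to $m=0$. Uniformly over polynomials $T$ of degree at most $n^c$ in the responses, whose coefficients are square-integrable functions of the scores,*
$$|E_1T-E_0T|\le o(1)\,\{\mathrm{var}_0(T)\}^{1/2}.$$

**Remark 4.** An estimator with squared error of smaller order than the bound in (i) would separate these two hypotheses. Theorem 3 is therefore evidence of hardness in the low-degree sense (Kunisky et al., 2022). It is not a bound for all algorithms; see Buhai et al. (2025) for limits of such evidence.

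Three cases illustrate the results under (A4).

*Case 1.* For $d=3$, the univariate exponent can be approached exactly when $r\ge5$.

*Case 2.* For $d=r=3$, the minimax exponent is $6/7$, while the best polynomial-time exponent is $9/11$.

*Case 3.* For $r=2$, we obtain $\min(d/2,4)\le d_{\rm eff}\le d/2+1/4$. The familiar root mean squared error $n^{-2/5}$ is then unattainable in polynomial time for every $d\ge3$.

## 5. Concluding Remarks

Univariate building blocks remove the statistical curse of dimensionality from the GFFR model. In the class studied here, and under (A4), they remove the computational one exactly when $r\ge2d-1$.

Theorem 2 also applies to any larger class. It applies as well to curves observed with noise at polynomially many points, whenever such data can be simulated efficiently from the scores. It is a worst-case statement: the hard links oscillate and depend on $n$. It therefore does not contradict asymptotic results at a fixed regression function.

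Theorem 1 concerns the regression function, uses observed Gaussian scores, and is not a practical procedure. We have not treated $d=2$ or removed (A2). For $2\le r<2+1/(d-1)$, Corollary 1(i) applies, but the exact exponent remains open. When $d_0>2r$, the reduction does not match the upper bound, and Theorem 3 is our only further evidence.

## Supplementary Material

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. As a subscript, $c$ indexes a cell.

### S1. Local stability

In Sections S1–S3 we drop the circles, so that $g,\psi_j,S$ denote the reference splines. Put $f=g(S)$ and $\bar f=E(Y\mid x)$. Relabel so that (A2) holds for $j=1,2,3$.

Quasi-interpolants are local, bounded and reproduce polynomials (DeVore and Lorentz, 1993). They approximate the true functions within $C\epsilon^r$, and their first derivatives within $C\epsilon^{r-1}$. Since the true regression function is Lipschitz and $\widetilde{\mathbf H}$ is within $1/n$ of $\mathbf H$,

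$$
\|\bar f-f\|\le C\epsilon^r.\tag{S.1}
$$

By Taylor's theorem, we can choose $C_1$ so that every true working block lies in one of its clipping boxes. Clipping to that box and restoring the true mean are projections onto convex sets that contain the true block. Hence every vector $z$ has an admissible regularization whose error is at most $\min(C,|z-\theta_\beta|)$, where $\theta_\beta$ is the true block.

We use three standard facts about a spline $v$.

- The block located at $I$ has squared norm at most $Ch^{-1}\int_Iv^2$.
- For any interval $I$, $h^{-1}\int_Iv^2$ is at most $C$ times the sum of the squared norms of the blocks located within distance $h$ of $I$.
- On $[t-\epsilon,t+\epsilon]$, we have $|v'|\le C\epsilon^{-1}\mathcal Mv(t)$, where $(\mathcal Mv)^2(t)=\epsilon^{-1}\int_{t-2\epsilon}^{t+2\epsilon}v^2$. The same holds with $v'$ in place of $v$.

Fix an admissible selection. Write $\delta_0=g-\tilde g$, $\delta_j=\psi_j-\tilde\psi_j$ and $\tilde f=\tilde g(\tilde S)$. For $j\ge1$,

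$$
\|\delta_j\|_\infty\le C\epsilon/\lambda,\qquad\|\delta_j'\|_\infty\le C/\lambda.\tag{S.2}
$$

Thus all $\psi_j,\tilde\psi_j$ have slopes at most $2M$ in absolute value, and at least $1/(2M)$ when $j\le3$.

Fix a cell $c$. Its *$a$-intervals* have half-length $ah$ and are centered at $S(hc)$ for the link and at $hc_j$ for component $j$. For a univariate function, let $[v]_a^2=h^{-1}\int v^2$ over the relevant $a$-interval. For a function of $x$, let $[F]_a^2=h^{-d}\int_{Q_c(a)}F^2$. Since $h\log n\to0$,

$$
\|F1_{Q_c(a)}\|^2\asymp p_c[F]_a^2.\tag{S.3}
$$

For expressions $X,X'$ built from these seminorms, write $X\preceq X'$ if for every $a$ there are $a'$ and $C$ with $X_a\le CX'_{a'}$. Here $a'$ and $C$ depend only on $a,d,r,M$. The relation is transitive.

For $\bar S=S$ or $\tilde S$, any $j$, and any univariate $u,v$,

$$
[u(\bar S)v(x_j)]\preceq[u][v]\preceq[u(\bar S)v(x_j)].\tag{S.4}
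$$

To see this, choose $k\le3$ with $k\ne j$, and change variables from $x_k$ to $\bar S$. The Jacobian is bounded above and below. As $x_k$ ranges over a sufficiently large multiple of its interval, $\bar S$ covers any given $a$-interval.

**Lemma S1.** *Let $v_0,\dots,v_d$ be splines such that all blocks of $v_1,\dots,v_d$ have mean zero. Put $F_v=v_0(\tilde S)+\tilde g'(\tilde S)\sum_{j\ge1}v_j(x_j)$. Then*

$$
[v_0]+[\tilde g']\sum_{j\ge1}[v_j]\preceq[F_v].\tag{S.5}
$$

*Moreover,*

$$
\lambda[f-\tilde f-F_\delta]+[f-\tilde f]\preceq[\delta_0]+[g']\sum_{j\ge1}[\delta_j].\tag{S.6}
$$

*Proof.* We may assume $a\ge2$. Use the coordinates $y_j=\tilde\psi_j(x_j)$ for $j\le3$, and put $\bar v_1=v_1\circ\tilde\psi_1^{-1}$. Shifts of $y$ by $(t,-t,0)$ and by $(t,0,-t)$ preserve $\tilde S$. Differencing along both gives

$$
\Delta_{(t,-t,0)}\Delta_{(t,0,-t)}F_v=\tilde g'(\tilde S)\,\Delta_t^2\bar v_1(y_1).
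$$

For $|t|\le4Mah$, the shifts move $x$ by $O(h)$ and have bounded Jacobians. By (S.4), uniformly in these $t$,

$$
[\tilde g']_a\,[(\Delta_t^2\bar v_1)\circ\tilde\psi_1]_a\le C[F_v]_{a'}.
$$

Whitney's inequality states that the $L^2$ distance of a function from the affine functions on an interval is at most a constant times its second $L^2$ modulus of smoothness there (DeVore and Lorentz, 1993, Chapter 6). So some $z=\alpha_0+\alpha_1\tilde\psi_1$ satisfies $[\tilde g']_a[v_1-z]_a\le C[F_v]_{a'}$.

Consider two consecutive blocks in the $a$-interval. Since $v_1$ has zero block means, the two block means of $z$ are at most $C[v_1-z]_a$ in absolute value. The $i$th coefficient of $\tilde\psi_1$ is $\tilde\psi_1(i\epsilon)+O(\epsilon)$, so these means differ by at least $c|\alpha_1|h$. It follows that $[z]_a\le C[v_1-z]_a$. Therefore $[\tilde g'][v_1]\preceq[F_v]$.

By (S.4), $F_1=F_v-\tilde g'(\tilde S)v_1$ now satisfies $[F_1]\preceq[F_v]$. In the coordinates $(t,x_2,\dots,x_d)$ with $t=\tilde S$,

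$$
F_1=v_0(t)+\tilde g'(t)\sum_{j\ge2}v_j(x_j).
$$

On the product of the $a$-intervals, take the variance over $x_2,\dots,x_d$ and integrate over $t$. This gives $[\tilde g']_a[v_j-\mu_j]_a\le C[F_1]_{a'}$, where $\mu_j$ is the average of $v_j$ on its interval. The zero block mean gives $|\mu_j|\le C[v_j-\mu_j]_a$. Hence $[\tilde g'][v_j]\preceq[F_v]$ for all $j\ge1$. The triangle inequality and (S.4) then bound $[v_0]$, which proves (S.5).

For (S.6), put $U=S-\tilde S=\sum_{j\ge1}\delta_j$. Then

$$
f-\tilde f-F_\delta=\{g(S)-g(\tilde S)-g'(\tilde S)U\}+\delta_0'(\tilde S)U.
$$

By (S.2) and the third spline fact, its absolute value is at most

$$
C\lambda^{-1}\{\mathcal Mg'(\tilde S)\,|U|+\mathcal M\delta_0(\tilde S)\}.
$$

Since $[\mathcal Mu]\preceq[u]$, (S.4) bounds the first term of (S.6). For the second, apply (S.4) to $F_\delta$ and use $[\tilde g'][\delta_j]\preceq[g'][\delta_j]+\lambda^{-1}[\delta_0]$. ∎

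### S2. Pooling

**Lemma S2.** *Fix the current lists and a block with true value $\theta$. Suppose that for each cell $c$ in a set $\mathcal C$ there are a proposal $T_c$ at $c$ and numbers $w_c\in[0,n]$ and $b_c$. Suppose that $T_c$ has precision at least $w_c$ and that $w_c|ET_c-\theta|^2\le b_c^2$. Then zero or one of the averages in Step 3, denoted $\hat\theta$, satisfies*

$$
\Big(\sum_cw_c\Big)E\min(1,|\hat\theta-\theta|^2)\lesssim\sum_cb_c^2+\frac{|\mathcal C|\sqrt D+D}{n}.
$$

*Proof.* Every candidate link is bounded. Hence, for any proposal of precision at least $W$, the random part $X=T-\tilde\theta_\beta$ satisfies

$$
E\langle X,z\rangle^2\le C\|\mathcal E^*z\|^2\le C|z|^2/W.
$$

For two such proposals, let $\Delta=|ET_1-ET_2|$. An inner product in Step 2 has mean $\Delta^2$ and variance at most $C\Delta^2/(n'W)+CD/(n'W)^2$. By Chebyshev's inequality and a binomial tail bound, the median $\hat\Delta^2$ satisfies

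$$
|\hat\Delta^2-\Delta^2|\le\Delta^2/2+C\sqrt D/(n'W).\tag{S.7}
$$

This holds for all of the polynomially many pairs, except on an event of probability at most $e^{-c\log^2n}$. That event contributes negligibly.

Cells with $w_c<1/n$ contribute at most $|\mathcal C|/n$. If there are other cells, divide them into the classes $\mathcal C_W=\{c:W\le w_c<2W\}$, and choose the class of greatest total weight. This loses a factor $O(\log n)$.

Put $J=\lceil|\mathcal C_W|/2\rceil$. By Markov's inequality, at least $J$ cells of the class have

$$
|ET_c-\theta|^2\le\bar b^2:=\frac{2\sum_cb_c^2}{W|\mathcal C_W|}.
$$

Use one of their proposals as the pivot. By (S.7), at least $J$ cells offer a proposal whose estimated squared distance to the pivot is at most $C\{\bar b^2+\sqrt D/(n'W)\}$. By (S.7) again, the mean of every chosen proposal is within squared distance of this order from $\theta$. This holds whether or not its configuration is correct.

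The chosen proposals come from distinct cells, and the cubes $Q_c(a_1)$ have bounded overlap. Thus $E|\sum X|^2\le CJD/W$, and the fresh average has total variance at most $CD/(n'JW)$. Multiplying the squared bias and the variance by $2W|\mathcal C_W|$ proves the lemma. ∎

### S3. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The initial lists contain an admissible selection, and its error is bounded. Condition on the earlier batches and fix the current admissible selection, with error $\rho$. By (S.3), (S.4) and bounded overlap, for each fixed $a$,

$$
\sum_cp_c\Big([\delta_0]_a^2+[g']_a^2\sum_{j\ge1}[\delta_j]_a^2\Big)\le C\rho^2.\tag{S.8}
$$

Conversely, by (S.4) there is a constant $a_0$ such that $\rho^2$ is at most $C$ times the left side at $a=a_0$, plus $C/n$ for the region outside the cells.

Call a block a *core block* of $c$ if it is located within distance $h$ of the relevant $a_0$-interval. Choose $a_1$ so that (S.5) holds with $a=a_0+2$ and $a'=a_1$. Choose $\kappa$ so that the configuration with $k_0=\lfloor S(hc)/h\rfloor$ contains the core blocks and every block that affects $\tilde f$ or $F_v$ on $Q_c(a_1)$.

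Use at $c$ the configuration given by the selection. For a core block $\beta$, (S.3) and (S.5) give

$$
w_{c\beta}|\pi_\beta v|^2\le\|\mathcal Lv\|^2\qquad(v\in\mathcal V).\tag{S.9}
$$

Here $w_{c\beta}=p_c/C$ for link blocks, and $w_{c\beta}=p_c[\tilde g']_{a_0}^2/C$ for component blocks. These weights are at most $C\epsilon^{-2}\le n$.

Put $\zeta=p_c/n$. The operator $\mathcal L(\mathcal L^*\mathcal L+\zeta)^{-1}\mathcal L^*$ is a contraction, so (S.9) shows that the proposal has precision at least $w_{c\beta}$.

By admissibility, the restriction of $\delta$ to the configuration belongs to $\mathcal V$, and its norm is bounded. Put $e_c=(\bar f-\tilde f-F_\delta)1_{Q_c(a_1)}$. Then

$$
ET-\theta_\beta=\pi_\beta v,\qquad v=(\mathcal L^*\mathcal L+\zeta)^{-1}(\mathcal L^*e_c-\zeta\delta).
$$

We have $\|\mathcal Lv\|\le b_c:=\|e_c\|+C\sqrt\zeta$, so $w_{c\beta}|ET-\theta_\beta|^2\le b_c^2$. By (S.1), (S.6) and (S.8),

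$$
\sum_cb_c^2\le C(\lambda^{-2}\rho^2+\epsilon^{2r}).
$$

Apply Lemma S2 to each block, with $\mathcal C$ the cells for which it is a core block. Regularize each resulting vector admissibly, and denote the new errors by $\delta^+$. Up to logarithmic factors, there are $h^{-d}$ cells and $h^{-1}$ working blocks. Each cell has boundedly many core blocks. Therefore

$$
E\sum_cp_c\Big([\delta_0^+]_{a_0}^2+[\tilde g']_{a_0}^2\sum_{j\ge1}[\delta_j^+]_{a_0}^2\Big)\lesssim\lambda^{-2}\rho^2+\epsilon^{2r}+\frac{h^{-d}\sqrt D+\epsilon^{-1}}{n}.
$$

Finally, (S.2) gives $[g'-\tilde g'][\delta_j^+]\preceq\lambda^{-1}[\delta_0]$. By (S.8), replacing $\tilde g'$ with $g'$ costs only $C\lambda^{-2}\rho^2$. The converse of (S.8) now yields (4.1). ∎

*Proof of Theorem 1.* We use the standard hold-out inequality. Let $\hat F$ minimize the squared error on a set $Q$, in a fresh batch, over a finite uniformly bounded family $\mathcal F$. Then

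$$
E\|(\hat F-\bar f)1_Q\|^2\le C\min_{F\in\mathcal F}\|(F-\bar f)1_Q\|^2+C\log(2|\mathcal F|)/n'.\tag{S.10}
$$

Indeed, by (A3), the excess loss $Z=\{(Y-F)^2-(Y-\bar f)^2\}1_Q$ satisfies $E|Z|^k\le k!\,C^kEZ$ for $k\ge2$. Bernstein's inequality and a union bound give (S.10).

Iterate (4.1) $t_0$ times, noting that $\lambda^{-2t_0}\le Cn^{-2}$. By (S.6) and (S.8), the final selection has squared error at most $C\rho_{t_0}^2$ over the cells. By (S.10), the cellwise choice adds $\lesssim h^{-d}/n$, and the choice of $\widetilde{\mathbf H}$ adds $\lesssim1/n$. Since $h^{-d}\sqrt D\asymp n^{\gamma(2d-1)/(2r)}\epsilon^{-d_0}$,

$$
\mathcal R(\hat m)\lesssim\epsilon^{2r}+\frac{n^{\gamma(2d-1)/(2r)}\epsilon^{-d_0}+\epsilon^{-1}}{n}.
$$

The first claim follows from $\epsilon^{-d_*}/n=\epsilon^{2r}$. If $r>2d-1$, then $d_0<1$, and the numerator is $O(\epsilon^{-1})$ for small $\gamma$. This gives the second claim. ∎

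To obtain the unrestricted minimax rate, take $\epsilon=n^{-1/(2r+1)}$. Apply (S.10) to all spline tuples with bounded link and working coefficients in $\mathbb G$, combined with all matrices in the net. The logarithm of their number is $\lesssim\epsilon^{-1}$, so the risk is $\lesssim n^{-2r/(2r+1)}$. Fixing $\mathbf H$ and $\psi_j(t)=t$ leaves a univariate regression, for which the matching lower bound is classical (Stone, 1982).

### S4. A family of hard regression functions

Notation in Sections S4 and S5 is independent of the algorithm. Take $\mathbf H=(\mathbf I_d,\mathbf 0)$ and $x=\mathbf H\mathbf u$. Let $\underline d$ be as in Theorem 2 or Theorem 3, and set $\alpha=d/(d-1)$ and $s=(2d-1)/(2\underline d-1)$. Then

$$
s\ge r,\qquad s\ge1+\alpha,\qquad d+(s-1)/2=s\underline d .
$$

Fix an integer $w\ge2$, and put $L=w^2$ and $L'=\lfloor L(s-1)/2\rfloor$. Let $B\to\infty$ through powers of two, and define

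$$
N=B^L,\quad R=B^{L'},\quad q=\lceil B^{1+1/L}\rceil,\quad b=32q,\quad\tau=B^{-w},
$$

$$
a=B^{-4}\tau^rN^{1+\alpha-s},\quad\Lambda=BN/\tau,\quad\omega=\lceil N^sB^{C_0w}\rceil,\quad A=\omega^{-r}R^{-1/2}B^{-1}.
$$

Here $C_0$ is a large constant depending only on $r,d$. Other constants may depend on $w$. Since $b^{\alpha L+2}\le CN^\alpha B^5$ and $(Bq)^{L'}\le CR^2B^s$, for large $C_0$ and $B$,

$$
\omega ab^{-\alpha L-2}\ge2\Lambda,\qquad\Lambda(Bq)^{L'}\le\omega.\tag{S.11}
$$

**Components.** Let $\phi$ be smooth and 1-periodic, vanish near the integers, equal $t$ on $[\tau,1-\tau]$, and satisfy $|\phi^{(i)}|\le C_i\tau^{-i}$. Let $p_j(\ell)$ be the $\ell$th positive integer not congruent to $j$ modulo $d$. Then $|p_j(\ell)-\alpha\ell|\le2$.

For *levels* $1\le\ell\le L$ and symbols $\mathbf k=(k_{j\ell})\in\{1,\dots,q\}^{dL}$, put

$$
\gamma_{j\ell}(t)=ab^{-p_j(\ell)}B^{-\ell}\phi(B^\ell t-\tfrac12),\qquad\psi_j^{\mathbf k}(t)=t+\sum_\ell k_{j\ell}\gamma_{j\ell}(t).
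$$

For every integer $i\ge0$,

$$
q\|\gamma_{j\ell}^{(i)}\|_\infty\le C_iaB^{3-(1+\alpha)\ell}(B^\ell/\tau)^i.\tag{S.12}
$$

By interpolation, $q\|\gamma_{j\ell}\|_{\mathcal H_r}\le C/B$. Also, $|(\psi_j^{\mathbf k})^{(i)}|\le C_i(N/\tau)^{i-1}$ for $i\ge1$.

Define the digit $\mathrm{dig}_\ell(t)=\lfloor B^\ell t-\frac12\rfloor\bmod B$. It changes only at the *breakpoints* $(\mathbb Z+\frac12)B^{-\ell}$, near which $\gamma_{j\ell}$ vanishes.

**Dictionary.** Take $G=dL+L'$ groups of vertices. Each group has $B$ parts of $q$ vertices. There is one group for each pair $(j,\ell)$, and there are $L'$ link groups.

A *transversal* $e$ takes one vertex from every group. In group $(j,\ell)$, it determines a part $i_{j\ell}\in\{0,\dots,B-1\}$ and a symbol $k_{j\ell}$. In link group $l$, it determines a part $i_l$ and a vertex number $t_l\in\{0,\dots,Bq-1\}$. Let $\Xi$ be a $B\times B$ Hadamard matrix, and put

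$$
\nu_e=\omega+\Lambda\sum_{l=1}^{L'}t_l(Bq)^{l-1}\in[\omega,2\omega],\qquad\xi_e=\prod_{l<L'}\Xi(i_l,i_{l+1}),
$$

$$
\varphi_e(x)=\xi_e\cos\Big\{\nu_e\sum_j\psi_j^{\mathbf k}(x_j)\Big\}\prod_{j,\ell}1\{\mathrm{dig}_\ell(x_j)=i_{j\ell}\}.
$$

A *clique* $K$ takes one vertex from every part. Define $f_K=A\sum_{e\subset K}\varphi_e$.

**Lemma S3.** *(i) Each $f_K$ has the form $g\{\sum_j\psi_j(x_j)\}$ with $\|g\|_{\mathcal H_r}\le CB^{-1/2}$ and $\|\psi_j-\mathrm{id}\|_{\mathcal H_r}\le C/B$. Moreover, $\|f_K\|^2\ge cA^2R$.*

*(ii) For all real $(z_e)$, $\ \|\sum_ez_e\varphi_e\|^2\le Cq^{dw}N^{-d}\sum_ez_e^2$.*

*Proof.* (i) Let $k_{j\ell}(i)$ be the symbol of $K$ in part $i$ of group $(j,\ell)$. At each $x$, the indicators select one part in every such group. Hence $f_K$ has the stated form with

$$
\psi_j(t)=t+\sum_\ell k_{j\ell}(\mathrm{dig}_\ell(t))\gamma_{j\ell}(t),\qquad g(y)=A\sum\xi\cos(\nu y).
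$$

The last sum has one term for each of the $R$ choices of $(i_1,\dots,i_{L'})$. The bound for $\psi_j$ follows from (S.12), because $\gamma_{j\ell}$ vanishes near its breakpoints.

For the link we use the argument behind Golay and Rudin–Shapiro polynomials. We can write

$$
\sum\xi e^{\mathrm i\nu y}=e^{\mathrm i\omega y}\,\mathbf 1'Z_1\Xi Z_2\cdots\Xi Z_{L'}\mathbf 1
$$

with diagonal unitary matrices $Z_l$. Since $\|\Xi\|_{op}=\sqrt B$, the modulus is at most $\sqrt{BR}$. Thus $\|g\|_\infty\le\omega^{-r}B^{-1/2}$. Bernstein's inequality for trigonometric polynomials of degree $2\omega$ gives the Hölder bound.

The frequencies are distinct positive integers, so $\int_0^{2\pi}g^2=\pi A^2R$. The density of $\sum_j\psi_j(x_j)$ is bounded below on $[0,2\pi]$. This proves (i).

(ii) Partition $\mathbb R^d$ into cubes of side $\delta=\tau/N$, and fix one cube $Q$. Call $(j,\ell)$ *bad* if the tripled $j$th side of $Q$ comes within $\tau B^{-\ell}$ of a level-$\ell$ breakpoint.

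Suppose that $(j,\ell)$ and $(j,\ell')$ are bad, with $\ell<\ell'$. The two breakpoints are at most $5\tau B^{-\ell}$ apart. Since $B$ is even, they are also at least $B^{-\ell'}/2$ apart. For $B>10$, this forces $\ell'-\ell\ge w$. Hence there are at most $dw$ bad pairs.

Divide the pairs $(\nu,\mathbf k)$ into at most $q^{dw}$ classes according to their symbols at the bad pairs. Take distinct $(\nu,\mathbf k)$ and $(\nu',\mathbf k')$ in one class. On the tripled $j$th side, the phase $\Phi_j=\nu\psi_j^{\mathbf k}-\nu'\psi_j^{\mathbf k'}$ has derivative

$$
\Phi_j'=(\nu-\nu')(\psi_j^{\mathbf k})'+\nu'\sigma_j,\qquad\sigma_j=a\sum_\ell(k_{j\ell}-k'_{j\ell})b^{-p_j(\ell)}.
$$

If the symbols differ on axis $j$, then $|\sigma_j|/a$ lies in the band $[b^{-p}/2,\,2qb^{-p}]$ for some $p\le\alpha L+2$ with $p\not\equiv j\pmod d$. Consecutive bands are separated by a factor of eight. There are two cases.

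- If $\nu=\nu'$, some $\sigma_j$ is nonzero. By (S.11), $\Phi_j$ is then affine with $|\Phi_j'|\ge\Lambda$.
- Otherwise $u=|\nu-\nu'|\ge\Lambda$. The numbers $\nu'|\sigma_j|$ cannot all lie in $[u/2,2u]$, since they would then share a band, and every band is excluded for one axis. As $(\psi_j^{\mathbf k})'\in[3/4,5/4]$, some axis has $|\Phi_j'|\ge u/4$ throughout. On that axis, $|\Phi_j^{(i)}|\le C_iu\delta^{1-i}$ for $i\ge2$.

Let $\chi\ge0$ be a smooth product cutoff at scale $\delta$, equal to one on $Q$ and supported in the tripled cube. Since $\Lambda\delta=B$, repeated integration by parts along the axis just found gives

$$
\Big|\int\chi\,e^{\mathrm i\sum_j\Phi_j}\Big|\le C_i\delta^dB^{-i}\qquad\text{for every }i.
$$

The size of a class is at most a fixed power of $B$. The $\chi$-weighted Gram matrix of the functions $e^{\mathrm i\nu\sum_j\psi_j^{\mathbf k}}$ in one class therefore has norm at most $C\delta^d$. Summing over the classes by Cauchy–Schwarz and taking real parts,

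$$
\int_Q\Big[\sum_{\nu,\mathbf k}z_{\nu\mathbf k}\cos\Big\{\nu\sum_j\psi_j^{\mathbf k}(x_j)\Big\}\Big]^2dx\le Cq^{dw}\delta^d\sum z_{\nu\mathbf k}^2.
$$

An interval of length at most $B^{1-\ell}$ contains at most two pieces on which $\mathrm{dig}_\ell$ takes a given value. So, within a unit interval, a prescribed sequence of $L$ digits occurs on at most $2^L$ intervals of length at most $1/N$. Within a unit cube, a prescribed digit pattern is thus covered by $C\tau^{-d}$ cubes $Q$.

Different patterns have disjoint supports, and $\tau^{-d}\delta^d=N^{-d}$. This proves the bound for Lebesgue measure on each unit cube. The suprema of the Gaussian density over the unit lattice cubes are summable, and (ii) follows. ∎

### S5. Proofs of Theorems 2 and 3 and Corollary 1

Take $n=\lfloor A^{-2}N^dq^{-dw}B^{-3}\rfloor$, and let $\mathcal A$ be the map $z\mapsto\sum_ez_e\varphi_e$. Lemma S3(ii) gives

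$$
nA^2\|\mathcal A\|_{op}^2\le CB^{-3}.\tag{S.13}
$$

For large $B$, with implied constants depending only on $r,d$,

$$
\log_Bn=Ls(2r+\underline d)+O(w),\qquad\log_B(A^2R)=-2rsL+O(w).
$$

Since $L=w^2$, for a given $\eta\in(0,1)$ we can fix $w$ so large that, for all large $B$ and every $K$,

$$
\|f_K\|^2\ge\varrho^2:=n^{-2r/(2r+\underline d)-\eta/2}.\tag{S.14}
$$

By Lemma S3(i), both $f_K$ and zero satisfy (A1) and (A2). Condition (A3) holds with $N(0,1)$ errors and with $\pm1$ responses, because $M\ge2$.

*Proof of Theorem 2.* Take an instance of the problem in (A4) with $k=GB$ parts of size $q$. For large $B$, $k^{1+1/(2L)}\le q\le k^2$. Let $\theta_e=1\{e\subset K\}$ under the alternative, and $\theta=0$ under the null.

We first convert hyperedges to Gaussian variables, as in Ma and Wu (2015). Let $p$ be the standard normal density. For each transversal $e$, draw $V_e$ from $p(\cdot-1/B)$ if $e$ is a hyperedge. Otherwise draw it, by rejection sampling, from the density proportional to $\{2p-p(\cdot-1/B)\}_+$.

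The function $2p-p(\cdot-1/B)$ integrates to one, and its negative part has mass at most $e^{-cB^2}$. A fair hyperedge therefore produces $N(0,1)$ up to total variation $Ce^{-cB^2}$. There are polynomially many transversals, so $V$ is within total variation $o(1)$ of $N(\theta/B,\mathbf I)$.

Draw $n$ independent score vectors, and let $\mathbf F=(\varphi_e(x_i))_{i,e}$. For independent positive semidefinite matrices $X_i$ of order $J$ with norms at most $U$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives

$$
E\Big\|\sum X_i\Big\|_{op}\le2\Big\|\sum EX_i\Big\|_{op}+U\log J.
$$

Apply it to $\mathbf F'\mathbf F$, with

$$
U=\sup_x\sum_e\varphi_e(x)^2\le q^{dL}(Bq)^{L'}\le CN^dR^2B^{d+s}.
$$

Because $N^dR\le N^{s\underline d}$ and $\underline d\le2r$, we have $A^2U\le CB^{d+s-2rC_0w}\le B^{-4}$ for large $C_0$. Together with (S.13), this gives $A^2E\|\mathbf F\|_{op}^2\le CB^{-3}$. Hence $AB\|\mathbf F\|_{op}<1$ with probability tending to one.

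On that event, draw $Z\sim N(\mathbf 0,\mathbf I_n-A^2B^2\mathbf F\mathbf F')$ and put

$$
(Y_1,\dots,Y_n)'=AB\,\mathbf FV+Z.
$$

If $V\sim N(\theta/B,\mathbf I)$, then given the scores this vector is $N(A\mathbf F\theta,\mathbf I_n)$. Up to total variation $o(1)$, we have thus produced a sample from (1.1) with standard normal errors. Its regression function is zero under the null and $f_K$ under the alternative. Every step takes time polynomial in $B$.

Suppose that a polynomial-time estimator has risk $O(n^{-2r/(2r+\underline d)-\eta})$, which is $o(\varrho^2)$. Apply it to this sample and clip the result to $[-1,1]$. Estimate $\|\hat m\|^2$ from $n^4$ new score vectors, with error $O_p(n^{-2})=o_p(\varrho^2)$. Declare a clique if the estimate exceeds $\varrho^2/4$. By (S.14) and Markov's inequality, both error probabilities tend to zero. This contradicts (A4). ∎

*Proof of Theorem 3.* Draw $K$ uniformly, and let $Y=\pm1$ have conditional mean $f_K(x)$. Part (i) follows from (S.14).

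The likelihood ratio is $E_K\prod_i\{1+Y_if_K(x_i)\}$. Under the null, the squared norm of its projection onto degrees $1,\dots,k_1$ in the responses is

$$
\sum_{k=1}^{k_1}\binom nkE\langle f_K,f_{K'}\rangle^k,\tag{S.15}
$$

where $K'$ is an independent copy of $K$. Let $\theta,\tilde\theta$ be the indicator vectors of the transversals contained in $K,K'$. Since $f_K=A\mathcal A\theta$,

$$
E\langle f_K,f_{K'}\rangle^k=A^{2k}\|\mathcal A^{\otimes k}E\theta^{\otimes k}\|^2\le(A^2\|\mathcal A\|_{op}^2)^kE\langle\theta,\tilde\theta\rangle^k.
$$

The overlap $\langle\theta,\tilde\theta\rangle$ is a product of $G$ independent $\mathrm{Binomial}(B,1/q)$ variables. Each has all factorial moments at most one, and hence $k$th moment at most $k^k$. By (S.13), the sum (S.15) is at most $\sum_{k\ge1}(CB^{-3}k_1^G)^k$.

This tends to zero for $k_1=\lfloor B^{1/G}\rfloor$, which is at least $n^c$ for some $c>0$. The Cauchy–Schwarz inequality gives (ii). ∎

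*Proof of Corollary 1.* Theorems 1 and 2 and the unrestricted lower bound give

$$
\max\{1,\min(d_0,d/2,2r)\}\le d_{\rm eff}\le\max(1,d_0).
$$

Both $d/2$ and $2r$ exceed one, and $d_0\le1$ exactly when $r\ge2d-1$. This proves (i). The two conditions in (ii) are equivalent to $d_0\le d/2$ and $d_0\le2r$, under which the two bounds coincide. ∎

## References

Baraud, Y. and L. Birgé (2014). Estimating composite functions by model selection. *Ann Inst H Poincaré Probab Stat 50*, 285–314.

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*.

Buhai, R.-D., J.-T. Hsieh, A. Jain, and P. K. Kothari (2025). The quasi-polynomial low-degree conjecture is false. In *Symposium on Foundations of Computer Science*.

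Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. In *Symposium on Theory of Computing*.

Daniely, A., N. Linial, and S. Shalev-Shwartz (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Advances in Neural Information Processing Systems*.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Giordano, M., K. Ray, and J. Schmidt-Hieber (2022). On the inability of Gaussian process regression to optimally learn compositional functions. In *Advances in Neural Information Processing Systems*.

Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica 69*, 499–513.

Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann Stat 35*, 2589–2619.

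Juditsky, A. B., O. V. Lepski, and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. *Ann Stat 37*, 1360–1404.

Kakade, S., A. T. Kalai, V. Kanade, and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems*.

Kong, W., R. Somani, Z. Song, S. Kakade, and S. Oh (2020). Meta-learning for mixed linear regression. In *International Conference on Machine Learning*.

Kunisky, D., A. S. Wein, and A. S. Bandeira (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Lin, H., L. Pan, S. Lv, and W. Zhang (2018). Efficient estimation and computation for the generalised additive models with unknown link function. *J Econometrics 202*, 230–244.

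Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *Ann Stat 43*, 1089–1116.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann Stat 48*, 1875–1897.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann Stat 10*, 1040–1053.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found Trends Mach Learn 8*, 1–230.

Zhong, Q., W. Liu, L. Liu, H. Liang, and H. Lin (preprint). Generalized functional feature regression models. *Statistica Sinica*, doi:10.5705/ss.202022.0379.
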